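\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\name}{DRPC}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathcal{S}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Fast, Slow, and In Between:\\ Tight Worst-Case Bounds for Multi-Timescale Control with Norm Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many control systems pair a slow controller, which plans from predictions, with a fast controller, which reacts to what actually happens. For linear dynamics with norm costs and an invertible fast input matrix, Goel, Chen, and Wierman gave such a design whose cost is at most $\max\{1,\kappa(1+\|A\|)\}$ times the offline optimum plus twice the prediction error. Here $A$ is the dynamics matrix, and $\kappa$ is the price of removing a disturbance relative to the price of tolerating it for one step. We give a design whose cost is at most $O(1+\kappa\|A-I\|+\log^+(\kappa/k))$ times the optimum plus four times the prediction error, where $k$ is the period of the slow controller. In place of invertibility, it needs only that the fast controller can stabilize the system. In the worst case over systems of arbitrary dimension, the new factor is optimal up to a multiplicative constant, and for $A=I$ up to an additive constant. The coefficient four is asymptotically necessary for any factor that is $o(\kappa/k)$.
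\end{abstract}

\section{INTRODUCTION}

Large engineered systems seldom run on a single clock. A grid operator schedules generation periodically, while regulation absorbs imbalances within seconds. A robot replans its path from time to time, while its servos correct it continuously. In each case a slow layer commits to an action on the strength of a forecast, and a fast layer deals with whatever the forecast missed.

Goel, Chen, and Wierman \cite{gcw} showed that this division of labor can be justified against adversarial disturbances. Their policy, Multi-timescale Reflexive Predictive Control (MRPC), uses the fast controller to return the state to zero at every step. If all costs are norms and the fast input matrix $B^f$ is invertible, their main theorem states that
\begin{equation}\label{e.old}
MRPC\le \max\{1,\kappa(1+\|A\|_x)\}\,OPT+2\|(B^f)^{-1}\|_f\sum_{t}\|w_t-\hat w_t\|_f .
\end{equation}
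Here $\hat w_t$ is the prediction of the disturbance $w_t$, and $\kappa=\|(B^f)^{-1}\|_f/c$, where the state and fast control costs satisfy $\|v\|_x\ge c\|v\|_f$.

This guarantee deteriorates as the fast controller becomes faster. Shortening the timestep reduces the cost of tolerating a deviation for one step, but not the cost of removing it. Thus $\kappa$ grows, $A$ approaches the identity, and the factor in \eqref{e.old} diverges. The cause is that MRPC pays to remove deviations that were about to disappear by themselves.

Our aim is to find out how much of this loss is unavoidable. The obstacle is that a controller which tolerates deviations carries state from one slow period into the next. Its planning problems are then coupled, and an error in one prediction can affect many later decisions.

\subsection{Contributions of this paper}

All of our results concern the model of \cite{gcw} with norm costs. Let $k$ be the period of the slow controller and let $\delta$ bound $\|A-I\|_x$.

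Firstly, we introduce \emph{Dyadic Reflexive Predictive Control} (\name), which replaces the factor in \eqref{e.old} by
\[
\min\{1+\kappa\delta,\,4\}\,\log_2^+(\kappa/k)+36(1+\kappa\delta),
\]
with coefficient $4$ in place of $2$ on the prediction error (Theorem \ref{t.main}). The factor does not depend on the dimension, the slow input matrix, or the slow cost. With a natural extension of $\kappa$, the result holds whenever $(A,B^f)$ is stabilizable, which addresses the non-invertible case left open in \cite{gcw}.

Secondly, we prove matching worst-case lower bounds, which hold also for randomized controllers (Theorem \ref{t.hard}). No factor below $\max\{1,\kappa\delta,\log_2(\kappa/k)-2\}$ holds for all systems of all dimensions. The optimal factor is therefore $\Theta(1+\kappa\delta+\log^+(\kappa/k))$. Moreover, any fixed error coefficient below $4$ forces a factor $\Omega(\kappa/k)$, so the larger coefficient is the price of the logarithm.

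Thirdly, we extend the logarithmic bound, with larger constants, to some dynamics far from the identity (Theorem \ref{t.general}). The identity can be replaced by any matrix that acts with bounded powers on the state and on both inputs. This covers, for example, rotations when the costs are Euclidean and $B^f=B^s=I$.

\subsection{Related literature}

The closest work is \cite{gcw}, and we know of no published improvement of \eqref{e.old} in its model. With $A=B^f=I$ and no slow controller, the problem is an instance of smoothed online optimization with $\alpha$-polyhedral costs, where $\alpha=1/\kappa$. The dimension-free ratio for that larger class has been reduced from $3+8/\alpha$ \cite{obd} to $1+2/\alpha$ \cite{lgw} and then to $\max\{1,2/\alpha\}$ \cite{zhang}. The last bound coincides with \eqref{e.old}, and no greedy rule with a fixed weight on movement improves it \cite{zhang}. Convex function chasing gives ratio $O(n)$ in dimension $n$ \cite{aggt,sellke}, which is optimal for general convex requests in every norm \cite{christianson}. These results involve neither general dynamics nor a slow input.

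Competitive control with dynamics has been developed mainly for quadratic or strongly convex costs at one timescale \cite{shi,gh,sabag,yu}. Work on layered and multirate control \cite{md,mad} studies planners that pass references to trackers, as ours does, with an emphasis on tracking and constraint satisfaction.

Several of our ingredients are borrowed. Superposing responses to parts of the disturbance is the viewpoint of system level synthesis \cite{sls}, and combining staggered plans goes back to Averaging Fixed Horizon Control \cite{afhc}. Our dyadic layers are a causal form of the translation-invariant Haar transform \cite{cd}. Dyadic splitting of running sums is also familiar from private counting \cite{dnpr}, and the filter $2M-M^2$ used below is Tukey's twicing \cite{tukey}. The work specific to our problem is to make such a decomposition respect the slow input, withstand the drift caused by $A$, and keep prediction errors out of all layers but one.

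\section{MODEL}\label{s.model}

Time is divided into \emph{blocks} of length $k$. Block $j$ is $\{(j-1)k+1,\dots,jk\}$, and the horizon $T$ is a multiple of $k$. Following \cite{gcw}, we consider
\begin{align}
\min_{x,f,s}\quad&\sum_{t=1}^T\|x_t\|_x+\|f_t\|_f+\|s_t\|_s\label{e.problem}\\
\text{s.t.}\quad&x_t=Ax_{t-1}+B^ff_t+B^ss_t+w_t,\qquad x_0=0,\nonumber\\
&s\text{ is constant on each block.}\nonumber
\end{align}
The three norms are arbitrary, and the state and the two inputs may have different dimensions. We write $OPT$ for the optimal value and call a feasible triple $(x,f,s)$ a \emph{trajectory for $w$}. Trajectories for $w$ and $w'$ add up to a trajectory for $w+w'$, whose cost is at most the sum of their costs.

At the start of block $j$, the slow controller knows $w$ on earlier blocks and receives arbitrary predictions $\hat w_t$ for block $j$. It then fixes its input for that block. The fast controller sees $w_t$ before choosing $f_t$, and it may use anything the slow controller passed to it at the start of the block. We write $\varepsilon_t=w_t-\hat w_t$.

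We describe the strength of the fast controller by a \emph{reflex}. This is a rule that assigns to each vector $v$ an infinite-horizon trajectory with $s=0$ for the disturbance $(v,0,0,\dots)$. We denote its cost by $R(v)$. A reflex can be started at any time, by shifting it. Our parameters are numbers $\kappa>0$ and $\delta\ge0$ such that
\[
R(v)\le\kappa\|v\|_x\ \text{ for all }v,\qquad \|A-I\|_x\le\delta .
\]
If $B^f$ is invertible, the one-step reflex $f_1=-(B^f)^{-1}v$ has $R(v)=\|(B^f)^{-1}v\|_f$, and $\kappa$ can be taken as in \eqref{e.old}. If $(A,B^f)$ is only stabilizable, any stabilizing linear feedback gives a reflex with finite $\kappa$.

An online controller with cost $ALG$ is \emph{$(\rho,\beta)$-competitive} if, for all $T$, $w$ and $\hat w$,
\[
\E[ALG]\le\rho\,OPT+\beta\sum_{t=1}^TR(\varepsilon_t).
\]
The expectation is over the controller's own randomness, if any. Logarithms are to base $2$, and we abbreviate
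\[
\eta=\kappa\delta,\qquad \ell=\log^+(\kappa/k)=\max\{0,\log(\kappa/k)\}.
\]

\section{Hardness of Control at Two Timescales}

We begin by asking which pairs $(\rho,\beta)$ can be guaranteed from $\kappa$, $\delta$ and $k$ alone. The following limits apply to every online controller, whether or not it separates the timescales.

\begin{thm}\label{t.hard}
Fix $\kappa\ge1$, $\delta\ge0$ and $k\ge1$. Consider all systems, of any finite dimension, with block length $k$, $B^f=I$, $R(v)=\|v\|_f\le\kappa\|v\|_x$ and $\|A-I\|_x\le\delta$. If each of them has a $(\rho,\beta)$-competitive controller, then
\[
\text{(a) }\ \rho\ge\max\{1,\kappa\delta\},\qquad
\text{(b) }\ \rho\ge\log(\kappa/k)-2,\qquad
\text{(c) }\ \beta\ge4-\frac{(k+1)\rho}{2\kappa}.
\]
\end{thm}

The three bounds have different causes. In (a), the offline optimum acts early and lets the dynamics amplify its input. In (b), it serves many timescales with a single input. In (c), the online controller commits to a wrong slow input, repairs the mistake, and must later undo the repair.

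\begin{proof}[Proof of (a)]
Clearly $\rho\ge1$, so assume $\delta>0$. Take a scalar system with $A=1+\delta$, $B^s=0$, $\|x\|_x=|x|$ and $\|f\|_f=\kappa|f|$. Let the predictions be exact. Let $w_u=1$ at the first step $u>1$ of some block, let $w$ vanish elsewhere, and take $T\ge u+\kappa$. The single input $f_1=-A^{1-u}$ shows that $OPT\le\kappa A^{1-u}+1/\delta$.

A competitive controller pays nothing when $w=\hat w=0$, so almost surely it does nothing before time $u$. If $F=\sum_t|f_t|$, then $|x_t|\ge1-F$ for all $t\ge u$. Hence $ALG\ge\kappa F+\kappa(1-F)_+\ge\kappa$. Let $u\to\infty$.
\end{proof}

For (b), we build the offline trajectory from the following array.

\begin{lemma}\label{l.array}
For each integer $H\ge2$ there are real numbers $h(r)$ and $b(p,q)$, indexed by nonnegative integers, such that $h(0)\ge2\log(2H)$, $|b(p,q)|\le4H$, and
\begin{equation}\label{e.array}
|b(p+1,q)-b(p,q)|\le1,\qquad |b(p,q)-b(p,q+1)-h(p+q)|\le1 .
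\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=H\log H-(H-1)\log(H-1)$, so that $1\le\gamma-\log H\le3/2$. Put $\Phi(r)=2r(\gamma-\log r)$, with $\Phi(0)=0$. Define $h(r)=\Phi(r+1)-\Phi(r)$ for $r<H$, and $h(r)=0$ otherwise. Then $h(0)=2\gamma$ and $h(H-1)=0$. By concavity, $0\le\Phi(r)\le\Phi(H)\le3H$ for integers $r\le H$. For $q\le p$ and $p+q<H$,
\begin{equation}\label{e.hdiff}
h(p)-h(p+q)=2\int_0^1\log\frac{p+q+u}{p+u}\,du\in[0,2].
\end{equation}
On the triangle $p+q\le H$ set
\[
b(p,q)=\begin{cases}p+q-\Phi(q),&p\le q,\\ \Phi(p)-\Phi(p+q)-p-q,&p\ge q.\end{cases}
\]
The formulas agree at $p=q$ because $2\Phi(p)-\Phi(2p)=4p$, and they give $|b|\le4H$. Suppose $p+q<H$. The first difference in \eqref{e.array} is $1$ if $p<q$, and $h(p)-h(p+q)-1$ otherwise. The second is $1$ if $p>q$, and $h(q)-h(p+q)-1$ otherwise. By \eqref{e.hdiff}, all of these lie in $[-1,1]$.

Since $h(H-1)=0$, neighboring values of $b$ on the line $\Gamma=\{p+q=H\}$ differ by at most $2$. Thus $b$ is $1$-Lipschitz on $\Gamma$ in the $\ell_1$ distance. At points $P$ beyond $\Gamma$, define $b(P)=\min_{Q\in\Gamma}(b(Q)+\|P-Q\|_1)$, truncated to $[-4H,4H]$. This standard extension is $1$-Lipschitz on $\{p+q\ge H\}$. As $h(p+q)=0$ there, \eqref{e.array} holds everywhere.
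\end{proof}

\begin{proof}[Proof of (b)]
Let $\lambda=\kappa/k$. By (a) we may assume $\lambda\ge8$. Apply Lemma \ref{l.array} with $H=\lfloor\lambda/4\rfloor$, so that $|b|\le\lambda$ and $h(0)\ge2(\log\lambda-2)$.

\emph{The system.} Index the state coordinates by the nodes $\nu$ of the complete $N$-ary tree of depth $M$, and write $|\nu|$ for depth. Let $D(x)$ be the maximum, over internal nodes $\nu$, of the absolute difference between $x(\nu)$ and the average of $x$ over the children of $\nu$. Take $A=I$, $B^s=0$, $T=Mk$, and
\[
\|v\|_f=\|v\|_\infty,\qquad \|v\|_x=\max\{D(v)/k,\ \|v\|_\infty/\kappa\}.
\]
Draw a uniformly random path $\omega_0,\dots,\omega_M$ from the root to a leaf. The disturbance at the first step of block $j$ is $W_j$, where $W_j(\nu)=h(|\nu|-j)$ on the subtree rooted at $\omega_j$ and $W_j(\nu)=0$ elsewhere. All other disturbances vanish, and the predictions are exact.

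\emph{Offline cost.} Let $c(\nu)$ be the largest $i$ such that $\nu$ lies in the subtree rooted at $\omega_i$. For $j\ge0$ define
\[
X_j(\nu)=b\big(|\nu|-c(\nu),\ (c(\nu)-j)_+\big).
\]
For $j\ge1$, coordinate $\nu$ of $X_j-X_{j-1}-W_j$ is zero if $c(\nu)<j$. Otherwise it lies in $[-1,1]$, by the second inequality of \eqref{e.array}. So the state can be held at $X_j$ throughout each block $j$, at a total control cost of at most $M+\|X_0\|_\infty\le M+\lambda$.

All children of a node $\nu$, with at most one exception, have the same value of $c$ as $\nu$. The first inequality of \eqref{e.array} therefore gives $D(X_j)\le1+2\lambda/N$. Also $k\|X_j\|_\infty/\kappa\le1$. Hence
\[
OPT\le M(2+2\lambda/N)+\lambda .
\]

\emph{Online cost.} Expectations now include the random path. Let $\bar x_j$ be the average state in block $j$, and let $C_j$ be the expected state cost of that block, with $\bar x_0=0$ and $C_0=0$. Put $Y_j=\E[\bar x_j(\omega_j)]$. By convexity, $C_j\ge\E[D(\bar x_j)]$ and $C_j\ge Y_j/\lambda$.

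We have $\bar x_j=\bar x_{j-1}+W_j+\bar f_j$, where $\bar f_j$ is a nonnegative combination of fast inputs, and each input has total weight at most one over all $j$. Thus $\sum_j\|\bar f_j\|_\infty$ is at most the control cost. Given $\omega_{j-1}$ and $\bar x_{j-1}$, the node $\omega_j$ is a uniformly random child of $\omega_{j-1}$. Consequently
\[
Y_j\ge Y_{j-1}+h(0)-C_{j-1}-\E\|\bar f_j\|_\infty .
\]
Let $i$ be the last index in $\{0,\dots,M\}$ with $Y_i\le\lambda h(0)$. Summing over $j\le i$ shows that the expected control cost plus $\sum_{j<i}C_j$ is at least $(i-\lambda)h(0)$. Every $j>i$ has $C_j>h(0)$. Hence $\E[ALG]\ge(M-\lambda)h(0)$. Letting $M,N\to\infty$ gives $\rho\ge h(0)/2$.
\end{proof}

\begin{proof}[Proof of (c)]
Write states as $v=(p,q,r)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$, with $N\ge2$. Take $A=I$ and $T\ge k+\kappa$. For $s\in\mathbb R^N$ let $B^ss=(s,s,-\sum_is_i)$. For a small $\xi>0$, let
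\[
\|v\|_f=\|p\|_1+\|q\|_1+2|r|,\qquad \|v\|_x=\|p\|_1/\kappa+2\|q\|_1+2|r|,\qquad \|s\|_s=\xi\|s\|_1 .
\]
Let $u$ be a uniformly random standard basis vector of $\mathbb R^N$. Throughout block $1$, let $\hat w_t=(0,0,1)/k$ and $w_t=(0,-u,1)/k$. Let $w_{k+1}=\hat w_{k+1}=(-u,0,0)$, and let all later disturbances and predictions vanish. Then $\sum_tR(\varepsilon_t)=1$. The slow input $u/k$ in block $1$ gives $x_t=(tu/k,0,0)$ for $t\le k$ and $x_t=0$ afterwards. So $OPT\le\xi+(k+1)/(2\kappa)$.

For an online controller, let $\sigma$ and $(f_p,f_q,f_r)$ be the sums of its slow and fast inputs over block $1$. The vector $\sigma$ is independent of $u$, and
\[
x_k=\Big(\sigma+f_p,\ \ \sigma-u+f_q,\ \ 1-\sum_i\sigma_i+f_r\Big).
\]
For $x_k+w_{k+1}$, the difference $p-q$ equals $f_p-f_q$. Slow inputs do not change this difference, and fast inputs of total cost $F$ change it by at most $F$ in $\ell_1$. Since $\|v\|_x\ge\|p-q\|_1/\kappa$ and at least $\kappa$ steps remain, the cost after block $1$ is at least $\|f_p-f_q\|_1$. Adding the fast cost of block $1$ and $\|x_k\|_x$ gives
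\begin{align*}
ALG&\ge\|f_p-f_q\|_1+\|f_p\|_1+\|f_q\|_1+2|f_r|+2\|\sigma-u+f_q\|_1+2\Big|1-\sum_i\sigma_i+f_r\Big|\\
&\ge2\|\sigma-u\|_1+2\Big|1-\sum_i\sigma_i\Big| .
\end{align*}
The average of $\|\sigma-u\|_1$ over $u$ is at least $1+(1-2/N)\|\sigma\|_1$, and $\|\sigma\|_1+|1-\sum_i\sigma_i|\ge1$. Hence $\E[ALG]\ge4-4/N$. Let $N\to\infty$ and $\xi\to0$.
\end{proof}

\section{A Dyadic Architecture for Multi-Timescale Control}

We now design a controller that meets these limits. It splits the disturbance into one piece per block. Piece $j$ extends into the future, but it is determined by data from blocks up to $j$. Each piece can therefore be planned offline, and the plans can be added.

\subsection{An overview of \name}

Sequences are indexed by positive integers and are zero at other indices. Let $\e_t$ be the unit impulse at time $t$, and let $\one_j$ be the indicator of block $j$. Linear maps on scalar sequences act on vector sequences coordinatewise. For $t$ in block $j$, let $\bar t=2jk+1-t$ be its mirror image in block $j+1$.

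The $j$-th piece of the disturbance is $K_jw=F_jw+P_jw+Q_jw$. We define the three terms in turn.

\emph{Folding.} For $t$ in block $j$, set
\[
F_j\e_t=\e_t-\e_{\bar t},\qquad F_{j+1}\e_t=\e_{\bar t}-\e_{t+2k},
\]
and let all other $F_i\e_t$ vanish. Then $\sum_jF_jw=w-w'$, where $w'_t=w_{t-2k}$. What remains is a delayed disturbance, so the other layers need no predictions.

\emph{Averaging.} For $i=1,\dots,k$, the sequences $\phi_j,\sigma_j,\psi_j$ take the values
\[
\frac ik,\qquad \frac{2i-k-1}{2k},\qquad \frac{6i(k+1-i)}{k(k+1)(k+2)},
\]
respectively, at the $i$-th step of block $j$. In addition, $\phi_j$ equals $1-i/k$ at the $i$-th step of block $j+1$. All other values are zero. Thus $\sigma_j$ sums to zero, $\psi_j$ sums to one, and $\sum_j\phi_j=1$ after block $1$. Put $d_j=\langle\phi_j,w'\rangle=\sum_t\phi_j(t)w'_t$ and
\[
P_jw=\phi_jw'-\tfrac1k\one_jd_j-\sigma_j\langle\psi_j,w'\rangle+\sigma_{j+1}\langle\psi_{j+1},w'\rangle ,
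\]
where $\phi_jw'$ is the pointwise product. The last two terms will make the pieces compatible with the slow input. They telescope, and $w'=0$ on block $1$, so $\sum_jP_jw=w'-\frac1k\sum_j\one_jd_j$.

\emph{Dyadic layers.} Let $z$ denote delay by one block, and let $M_L=(1+z+\dots+z^{L-1})/L$. Set
\[
m=\Big\lfloor\log^+\frac{\kappa}{k\max\{1,\eta\}}\Big\rfloor,\qquad \Lambda=2^m .
\]
For $L\in\{1,2,4,\dots,\Lambda\}$ define polynomials $p_L$ by
\begin{align}
p_L&=\tfrac12(1-z^L)\quad(L<\Lambda),& p_\Lambda&=1,&&\text{if }\eta\le3,\label{e.first}\\
p_L&=\tfrac12(1-z^L)(2-M_L-M_{2L})\quad(L<\Lambda),& p_\Lambda&=2-M_\Lambda,&&\text{if }\eta>3.\label{e.second}
\end{align}
For $L<\Lambda$, the product $p_LM_L$ equals $M_L-M_{2L}$ in case \eqref{e.first}, and $(1-M_{2L})^2-(1-M_L)^2$ in case \eqref{e.second}. In both cases $\sum_Lp_LM_L=1$. We set
\[
Q_jw=\sum_L\big(\tfrac1k\,p_L(z)\one_j\big)\,(M_Ld)_j ,
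\]
so that $\sum_jQ_jw=\frac1k\sum_j\one_jd_j$.

Altogether, $\sum_jK_jw=w$. The piece $K_jw$ vanishes before block $j$ and depends only on blocks up to $j$. Block $j$ itself enters only through $F_j$:
\begin{equation}\label{e.current}
K_j\e_t=\e_t-\e_{\bar t}\qquad\text{for $t$ in block }j.
\end{equation}
The two controllers operate as follows.
\begin{itemize}
\item \emph{Slow controller.} At the start of block $j$, let $\tilde w^j$ equal $w$ on earlier blocks and $\hat w$ on block $j$. Compute a cheapest trajectory on $[1,T]$ for $K_j\tilde w^j$ that vanishes before block $j$. Add its inputs to the schedule. Pass the scheduled fast inputs and the predictions to the fast controller.
\item \emph{Fast controller.} At time $t$, add to the schedule the cheaper of two responses to $\varepsilon_t$. The first starts the reflex for $\varepsilon_t$ at time $t$, and its negative at time $\bar t$. The second leaves $\varepsilon_t$ in the state at times $t,\dots,\bar t-1$, and starts the reflex for $(A-I)\varepsilon_t$ at each of the times $t+1,\dots,\bar t$.
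\end{itemize}
The inputs applied at each step are the sums of those scheduled for it. The slow controller solves one convex program per block. As in MRPC, the fast controller does no planning, although it now receives a schedule and the predictions.

\subsection{Performance of \name}

The following is our main result.

\begin{thm}\label{t.main}
For every instance of \eqref{e.problem} with a reflex satisfying $R(v)\le\kappa\|v\|_x$, and with $\|A-I\|_x\le\delta$,
\[
DRPC\le\rho\,OPT+4\sum_{t=1}^T\min\big\{R(\varepsilon_t),\ k(1+\kappa\delta)\|\varepsilon_t\|_x\big\},
\]
where
\[
\rho=\min\{1+\kappa\delta,\,4\}\log^+(\kappa/k)+36(1+\kappa\delta).
\]
\end{thm}

Together with Theorem \ref{t.hard}, this shows that for $\kappa\ge1$ the optimal worst-case factor is $\Theta(1+\eta+\ell)$. For $A=I$ it lies between $\ell-2$ and $\ell+36$, whereas \eqref{e.old} gives $2\kappa$. When $\|A-I\|_x$ is of order one or larger, Theorem \ref{t.hard}(a) shows that \eqref{e.old} already has the right worst-case order, and its constants are smaller than ours.

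To interpret the first term, sample a continuous-time plant with step $\tau$. Take $A=\exp(\tau A_c)$, $B^f=I$ and $\|\cdot\|_x=\tau\|\cdot\|_f$, and fix the duration $k\tau$ of a block. Then $\kappa=1/\tau$, the ratio $\kappa/k$ is fixed, and $\kappa\|A-I\|_x\to\|A_c\|_x$ as $\tau\to0$. Hence \emph{the factor of \name\ stays bounded as the fast controller becomes faster}. The true ratio of MRPC can diverge. For $B^s=0$ and $w=\e_1v-\e_2Av$, it pays at least $\|v\|_f$, while $OPT\le\tau\|v\|_f$.

The second term does not grow with the number of layers. For the one-step reflex it is at most twice the error term in \eqref{e.old}. By Theorem \ref{t.hard}(c), this doubling is asymptotically unavoidable once $\rho=o(\kappa/k)$. The term can also be much smaller than in \eqref{e.old}. If $A=B^f=I$ and $\|\cdot\|_f=\kappa\|\cdot\|_x$ with $\kappa>2k$, it is smaller by a factor of $\kappa/(2k)$.

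\subsection{Proof of Theorem \ref{t.main}}

For a disturbance $y$ that vanishes before block $j$, let $J_j(y)$ be the least cost on $[1,T]$ of a trajectory for $y$ that also vanishes before block $j$. Each $J_j$ is a seminorm, and hence so is
\[
\Psi(w)=\sum_{j\le T/k}J_j(K_jw).
\]
We will bound $OPT$ from below and $DRPC$ from above in terms of $\Psi$. For a scalar sequence $p$, let $\|p\|$ be its $\ell_1$ norm and let $\PS p$ be its sequence of partial sums. Note that $\|\PS(\e_t-\e_u)\|=|t-u|$. Write $\Delta=A-I$.

We need two technical lemmas. The first compares removing a disturbance with leaving it in the state.

\begin{lemma}\label{l.hold}
If the scalar sequence $p$ vanishes before block $j$, then $J_j(pv)$ is at most $\|v\|_x$ times each of the following quantities, whenever the norms in it are finite:
\[
\text{(i) }\ \kappa\|p\|,\qquad\text{(ii) }\ (1+\eta)\|\PS p\|,\qquad\text{(iii) }\ \|\PS p\|+\delta(1+\eta)\|\PS^2p\| .
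\]
\end{lemma}

\begin{proof}
For (i), start $p_t$ times the reflex for $v$ at each time $t$. Next let $q=\PS p$ and $q^-_t=q_{t-1}$. The states $q_tv$, with zero inputs, form a trajectory for $pv-q^-\Delta v$. Hence
\[
J_j(pv)\le\|q\|\,\|v\|_x+J_j(q^-\Delta v).
\]
Bounding the last term by (i) gives (ii). Bounding it by (ii) gives (iii).
\end{proof}

The second lemma bounds the folding and averaging layers uniformly in $k$. Put $\nabla_t=\e_t-\e_{t+1}$.

\begin{lemma}\label{l.local}
Each $K_j$ maps block-constant sequences to block-constant sequences. Moreover, for every $t$,
\[
\sum_j\|(F_j+P_j)\e_t\|\le7,\qquad\sum_j\|\PS(F_j+P_j)\nabla_t\|\le12 .
\]
\end{lemma}

\begin{proof}
The map $F_j$ reflects and shifts whole blocks, and the output of $Q_j$ is always block-constant. If $w'$ is block-constant, then $\langle\psi_j,w'\rangle$ is its value on block $j$. Since $\phi_j-\sigma_j$ is constant on block $j$ and $\phi_j+\sigma_{j+1}$ is constant on block $j+1$, the sequence $P_jw$ is block-constant too.

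For folding, $\sum_j\|F_j\e_t\|=4$. If $t$ and $t+1$ both lie in block $j$, then each of $F_j\nabla_t$ and $F_{j+1}\nabla_t$ is a sum of two sequences of the form $\pm\nabla_u$. If $t=jk$, then $F_j\nabla_t=\nabla_t$, $F_{j+1}\nabla_t=0$ and $F_{j+2}\nabla_t=-\nabla_{t+2k}$. All other pieces vanish, so $\sum_j\|\PS F_j\nabla_t\|\le4$.

For averaging, $\|\sigma_j\|\le k/4$. As $\sigma_j$ sums to zero, $\|\PS\sigma_j\|\le k^2/8$. Also $0\le\psi_j\le3/(2k)$, and consecutive values of $\psi_j$ differ by at most $6/k^2$. Hence
\[
\sum_j\|P_j\e_t\|\le1+1+2\cdot\frac k4\cdot\frac3{2k}\le3 .
\]
Now take $w=\nabla_t$ and $u=t+2k$. Then
\begin{equation}\label{e.d}
d_j=\phi_j(u)-\phi_j(u+1)\ \text{ equals $\tfrac1k,-\tfrac1k$ at two consecutive indices, and $0$ elsewhere.}
\end{equation}
With $\chi_j=\psi_j(u)-\psi_j(u+1)$, we have
\[
P_j\nabla_t=\phi_j(u+1)\nabla_u+d_j(\e_u-\one_j/k)-\chi_j\sigma_j+\chi_{j+1}\sigma_{j+1}.
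\]
When $d_j\ne0$, every step of block $j$ is within $2k$ of $u$. At most two of the $\chi_j$ are nonzero. Therefore
\[
\sum_j\|\PS P_j\nabla_t\|\le1+\frac2k\cdot2k+2\cdot\frac{12}{k^2}\cdot\frac{k^2}8=8 .\qedhere
\]
\end{proof}

We can now show that planning the pieces separately loses at most a factor $\rho$.

\begin{lemma}\label{l.lower}
$OPT\ge\Psi(w)/\rho$.
\end{lemma}

\begin{proof}
Let $(x,f,s)$ be optimal. On $[1,T]$ we have
\begin{equation}\label{e.atoms}
w=\sum_{t\le T}(\e_tx_t-\e_{t+1}Ax_t)-\sum_{t\le T}\e_tB^ff_t-\sum_{i\le T/k}\one_iB^ss_{ik}.
\end{equation}
The seminorm $\Psi$ depends only on values in $[1,T]$. So it suffices to bound it on the three kinds of summand by $\rho\|x_t\|_x$, $\rho\|f_t\|_f$ and $\rho k\|s_{ik}\|_s$, respectively.

\emph{Input terms.} Let $a=\sup_t\sum_j\|K_j\e_t\|$. For the disturbance $\e_t$, each sequence $M_Ld$ is nonnegative and sums to one. Thus layer $L$ contributes to $a$ at most the sum of the absolute coefficients of $p_L$. By Lemma \ref{l.local}, $a\le m+8$ in case \eqref{e.first} and $a\le4m+10$ in case \eqref{e.second}. Since $m\le\ell$, we get $a\le\rho$.

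The fast input $-(K_j\e_t)f_t$ cancels the $j$-th piece of $\e_tB^ff_t$ and keeps the state at zero. The total cost over $j$ is at most $a\|f_t\|_f$. In the same way, the slow input $-(K_j\one_i)s_{ik}$ cancels the $j$-th piece of $\one_iB^ss_{ik}$. It is admissible by Lemma \ref{l.local}, and the total cost is at most $ak\|s_{ik}\|_s$.

\emph{State terms.} By homogeneity, consider the disturbance $\e_tv-\e_{t+1}Av=\nabla_tv-\e_{t+1}\Delta v$ with $\|v\|_x=1$. Apply Lemma \ref{l.hold}(ii) to the pieces of $\nabla_tv$, and Lemma \ref{l.hold}(i) to those of $\e_{t+1}\Delta v$. By Lemma \ref{l.local}, folding and averaging together cost at most $12(1+\eta)+7\eta$.

For the dyadic layers, \eqref{e.d} and the identity $(1-z)M_L=(1-z^L)/L$ give
\begin{equation}\label{e.mass}
\sum_j\|(M_Ld)_j\|_x\le\frac2{kL}+\delta=\frac2{kL}\Big(1+\frac{\theta_L}2\Big),\qquad\text{where }\theta_L=\delta kL .
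\end{equation}
By the choice of $m$, we have $2\kappa/(k\Lambda)\le4(1+\eta)$. If $m\ge1$, then also $\delta k\Lambda\le1$. Hence $\theta_L\le1/2$ for $L<\Lambda$, and $\sum_{L<\Lambda}\theta_L\le1$.

By \eqref{e.mass} and Lemma \ref{l.hold}(i), layer $\Lambda$ costs at most $4+5\eta$ in case \eqref{e.first}, and at most three times this in case \eqref{e.second}. For $L<\Lambda$, put
\[
\pi=\tfrac1k\,p_L(z)\one_j,\qquad \zeta=\tfrac1{2k}\,\PS(1-z^L)\one_j,
\]
so that $\|\zeta\|=kL/2$.

In case \eqref{e.first}, $\PS\pi=\zeta$. By \eqref{e.mass} and Lemma \ref{l.hold}(ii), layer $L$ costs at most $(1+\eta)(1+\theta_L/2)$. The total is at most
\[
(12+19\eta)+(4+5\eta)+(1+\eta)(m+\tfrac12)\le\rho .
\]

In case \eqref{e.second}, $\PS\pi=(1-M_L)\zeta+(1-M_{2L})\zeta$, so $\|\PS\pi\|\le2kL$. Averaging the bound $\|\PS(1-z^i)\zeta\|\le ik\|\zeta\|$ over $i<L$ and over $i<2L$ gives $\|\PS^2\pi\|\le\frac34k^2L^2$. By \eqref{e.mass} and Lemma \ref{l.hold}(iii), layer $L$ costs at most
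\[
\Big(1+\frac{\theta_L}2\Big)\Big(4+\frac32(1+\eta)\theta_L\Big)\le4+(4+2\eta)\theta_L .
\]
The total is at most
\[
(12+19\eta)+(12+15\eta)+(4m+4+2\eta)=4m+28+36\eta\le\rho .\qedhere
\]
\end{proof}

It remains to account for the predictions. Let $r(v)=\min\{R(v),\,k(1+\eta)\|v\|_x\}$.

\begin{lemma}\label{l.upper}
$DRPC\le\Psi(w)+4\sum_{t=1}^Tr(\varepsilon_t)$.
\end{lemma}

\begin{proof}
Both responses of the fast controller are trajectories for $(\e_t-\e_{\bar t})\varepsilon_t$ that vanish before time $t$ and use no slow input. The first costs at most $2R(\varepsilon_t)$. The second is the trajectory of Lemma \ref{l.hold}(ii), and it costs at most $(\bar t-t)(1+\eta)\|\varepsilon_t\|_x$, where $\bar t-t<2k$. So the cheaper one costs at most $2r(\varepsilon_t)$. By \eqref{e.current},
\[
K_jw=K_j\tilde w^j+\sum_{t\text{ in block }j}(\e_t-\e_{\bar t})\varepsilon_t .
\]
Summing over $j$ shows that the plans and responses add up to a trajectory for $w$. Its inputs are those of \name, so
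\[
DRPC\le\sum_jJ_j(K_j\tilde w^j)+2\sum_tr(\varepsilon_t).
\]
The same identity gives $J_j(K_j\tilde w^j)\le J_j(K_jw)+2\sum_{t\text{ in block }j}r(\varepsilon_t)$, and the claim follows.
\end{proof}

Lemmas \ref{l.lower} and \ref{l.upper} prove Theorem \ref{t.main}.

The same argument extends \eqref{e.old}, with its original constants, to stabilizable systems. Take $K_jw=\one_jw$ and answer each error with one reflex. The input terms in \eqref{e.atoms} then lose a factor of at most $1$, and the state terms at most $\kappa(1+\|A\|_x)$. This controller is therefore $(\max\{1,\kappa(1+\|A\|_x)\},2)$-competitive.

For $A=I$, $k=1$, $\kappa\ge1$ and $2\le\beta\le4$, average its inputs with those of \name, using weights $(4-\beta)/2$ and $(\beta-2)/2$. The result has error coefficient $\beta$ and factor at most $(4-\beta)\kappa+\log\kappa+36$. Theorem \ref{t.hard}(c) requires a factor of at least $(4-\beta)\kappa$. In this case, then, the whole tradeoff is determined up to an additive logarithmic term.

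\subsection{Dynamics far from the identity}

An oscillating plant may have large $\|A-I\|_x$ without amplifying anything. We can treat such plants by letting the pieces evolve under a reference matrix $G$. Folding no longer preserves slow inputs in that case, so we replace the first two layers.

\begin{thm}\label{t.general}
Consider an instance of \eqref{e.problem} with a reflex satisfying $R(v)\le\kappa\|v\|_x$. Suppose that $GB^f=B^fG_f$ and $GB^s=B^sG_s$, where $\|G^i\|_x,\|G_f^i\|_f,\|G_s^i\|_s\le\mu$ for all $i\ge0$. Let $\eta_G=\kappa\|A-G\|_x$. Then there is an online controller with cost at most
\[
60\mu(1+\eta_G)(1+\ell)\,OPT+12\sum_{t=1}^T\sup_{i\ge0}R(G^i\varepsilon_t).
\]
\end{thm}

For the one-step reflex, each supremum is at most $\mu R(\varepsilon_t)$, because $(B^f)^{-1}G^i=G_f^i(B^f)^{-1}$.

\begin{proof}
\emph{The pieces.} Write $a_t(v)=\e_tv-\e_{t+1}Gv$. If $k=1$, let $n_j=0$. Otherwise let $q=\lfloor k/2\rfloor$ and
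\[
n_j=\frac1q\sum_{l=1}^q\sum_{i=0}^{l-1}G^i(w_{jk-i}-w_{jk-l-i}).
\]
This vector depends only on block $j$, and it vanishes if $w$ is constant there. Put $w^\circ=w-\sum_ja_{jk}(n_j)$. Let $Z$ delay a sequence by one block and multiply it by $G^k$. Take $m=\lceil\ell\rceil$, $\Lambda=2^m$ and the polynomials in \eqref{e.first}, regardless of $\eta$. Define
\[
K_jw=a_{jk}(n_j)+\sum_Lp_L(Z)\big[\one_j\,M_L(Z)w^\circ\big].
\]
These pieces sum to $w$. Piece $j$ vanishes before block $j$ and depends only on blocks up to $j$. The slow controller and $\Psi$ are defined from them as before.

\emph{Prediction errors.} The image of an impulse $\e_tv$ under any of these maps is a linear combination of terms $\e_uG^iv$ with $u\ge t$. Call the sum of the absolute coefficients its \emph{weight}. For $t$ in block $j$, the term $a_{jk}(n_j)$ has weight at most $2$. The sequence $w^\circ$ has weight at most $3$, of which at most $2$ lies in block $j$. Hence all pieces together have weight at most $2+3(m+1)=3m+5$, and piece $j$ has weight at most $2+2\sum_L1/L\le6$.

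The fast controller serves $K_j(\e_t\varepsilon_t)$ by reflexes, at a cost of at most $6\sup_iR(G^i\varepsilon_t)$. As in Lemma \ref{l.upper}, this cost is counted twice, which gives the error term. It remains to bound $\Psi$ on the summands of \eqref{e.atoms}.

\emph{Input terms.} Since $G^iB^f=B^fG_f^i$, the pieces of a fast term can be canceled at a total cost of at most $\mu(3m+5)\|f_t\|_f$. A slow term has all $n_j=0$, so its pieces are block-constant. Slow inputs cancel them at a total cost of at most $\mu(m+1)k\|s_{ik}\|_s$.

\emph{State terms.} Let $\|v\|_x=1$ and write $\e_tv-\e_{t+1}Av=a_t(v)-\e_{t+1}(A-G)v$. Reflexes serve the pieces of the last term at a cost of at most $(3m+5)\mu\eta_G$.

Put $U=\mu(1+\eta_G)$. For $u$ in or after block $j$ we have $J_j(a_u(G^iv))\le U$: hold the state $G^iv$ for one step, and use a reflex for $(A-G)G^iv$. By telescoping,
\begin{equation}\label{e.transport}
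J_j(\e_uG^iv-\e_{u+r}G^{i+r}v)\le rU .
\end{equation}
Now take $w=a_t(v)$. With $y=\e_tv$ we have $w_u=y_u-Gy_{u-1}$, so for $k\ge2$,
\[
n_j=y_{jk}-\frac1q\sum_{l=1}^q\big(G^ly_{jk-l}+y_{jk-l}-G^ly_{jk-2l}\big).
\]
Over all $j$, the averaged terms contribute vectors $G^iv$ with absolute coefficients summing to at most $3/q\le\min\{3,9/k\}$. So the pieces $a_{jk}(n_j)$ cost at most $4U$ in total. Moreover, $w^\circ$ consists of two parts. One is $a_t(v)$, which is present only if $t$ is not the last step of a block. The other is a combination of \emph{boundary terms} $a_{jk}(G^iv)$, with absolute coefficients summing to at most $9/k$. This description also holds for $k=1$.

The first part and each of its shifts by $Z$ lie within a single block. It therefore costs at most $U$ in each of the $m+1$ layers.

Next apply $M_L(Z)$ to a boundary term and cut the result into blocks. This gives two single impulses, and $L-1$ pairs of the form \eqref{e.transport} with $r=k-1$, each with coefficient $\pm1/L$. After $p_L(Z)$ is applied, the pairs cost at most $kU$ in total. For $L<\Lambda$, each single impulse becomes a pair with $r=kL$ and coefficient $\pm1/(2L)$, so the two together cost at most $kU$. For $L=\Lambda$, reflexes serve them at a cost of at most $2\kappa\mu/\Lambda\le2kU$. A boundary term thus costs at most $(2m+3)kU$ over all layers.

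In total, the state term costs at most
\[
\big[(3m+5)+4+(m+1)+9(2m+3)\big]U=(22m+37)U\le60\mu(1+\eta_G)(1+\ell).\qedhere
\]
\end{proof}

\section{Concluding Remarks}

For multi-timescale control with norm costs, we have determined the optimal dimension-free competitive factor, as a function of $\kappa$, $\|A-I\|_x$ and $k$, up to an absolute constant. It is attained by a slow planner paired with a fast controller that does no planning. The planner works with a ladder of intermediate timescales, from the block length $k$ up to the time $\min\{\kappa,1/\delta\}$ beyond which a deviation is no longer worth tolerating. Each doubling of the timescale adds a constant to the factor, while the coefficient of the prediction error stays at four.

Some questions remain. Our logarithmic lower bound uses a very large state space, and the best joint dependence on $\kappa$ and the dimension is open. We have not optimized the additive constant in Theorem \ref{t.main}. For $k>1$, our bounds on the tradeoff at error coefficients below four do not match. Finally, the questions about delay and spatial decentralization raised in \cite{gcw} are not treated here.

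\end{document}
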